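\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\eproof}{\hfill$\Box$}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Asynchronous Distributed Hypothesis Testing\\ with Optimal Error Probability and One-Bit Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\
\end{center}

\centerline{\bf Abstract}

This paper studies how agents in an asynchronous directed network with crash failures can learn an unknown state from streams of private signals. Su and Vaidya proved almost sure learning when every reduced graph has a unique source component and that component can identify the state. We determine, for every graph and every agent $i$, the least possible worst-case error probability after $t$ iterations, up to a factor independent of $t$. It is $\Theta(t^{-1/2}e^{-tE_i})$ whenever $E_i>0$, where $E_i$ is the Chernoff information of the weakest group to which the adversary can confine agent $i$. One rule attains this for all agents while sending one bit per iteration, even if the adversary sees all signals and controls some Byzantine agents. Positivity of the $E_i$ is necessary and sufficient for learning, and the source component need not be unique. We also show that geometric averaging can converge to a false hypothesis when message delays depend on the signals.

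\section{Introduction}

In decentralized hypothesis testing, several agents pool noisy observations in order to choose among finitely many states of the world. The classical formulation sends summaries of the observations to a fusion center \cite{Tsi}. In non-Bayesian learning, initiated by Jadbabaie et al.\ \cite{JMST}, there is no center, and each agent repeatedly combines its own signals with messages from its neighbors. The most studied rule is geometric averaging of beliefs, whose convergence rates are analyzed in \cite{LJS,NOU}.

Su and Vaidya \cite{SV} brought this problem to asynchronous systems with up to $f$ crashes, where in each iteration an agent can wait for all but $f$ of its incoming neighbors. Their main theorem states that geometric averaging learns the true state almost surely if (i) every reduced graph has a unique source component, and (ii) every such component can distinguish every pair of states. Their proof shows that false beliefs decay at rate at least $\xi^{n\chi}C_1$. Here $n$ is the number of agents, $\xi$ bounds the averaging weights from below, $\chi$ is the number of reduced graphs, and $C_1$ is the least total divergence of a source component.

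Later work proceeded in several directions. Synchronous networks with Byzantine agents are treated in \cite{SVbyz}, and Vyavahare et al.\ \cite{VSV} removed the need for consensus from that analysis. The min-rule of Mitra et al.\ \cite{MRS} learns under the minimal condition in fault-free networks, at the rate of the best single agent, and has a Byzantine variant under a sufficient graph condition. One bit per hypothesis suffices for learning over reliable links \cite{MRBS}. Asynchrony with message losses is studied in \cite{MYU}. Since the decay rate of beliefs can be inflated at will \cite{SM,SCMS}, attention has moved to the probability of a wrong decision. Carpentiero et al.\ \cite{CSMS} found its exact asymptotics for reliable synchronous networks with unrestricted messages. With Byzantine agents, the optimal error exponent was found by Ren et al.\ \cite{RYM} for a fusion center. Mallick and Chebolu \cite{MC} found it for two hypotheses on a known, synchronous, undirected network with digital signatures and unbounded messages. None of these results gives the optimal error probability, or its exponent, in the model of \cite{SV}.

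We determine this probability up to a constant factor (Theorems \ref{thm:main} and \ref{thm:converse}). The result strengthens the theorem of \cite{SV} in four ways.
\begin{itemize}
\item Hypothesis (i) is dropped, and the remaining condition is necessary and sufficient.
\item The error probability of agent $i$ is $O(t^{-1/2}e^{-tE_i})$, and no rule has a smaller order, even with unbounded messages. False beliefs decay at rate at least $C_1$, in place of $\xi^{n\chi}C_1$.
\item The adversary may choose delays and crashes after seeing the signals. It may also control $b$ Byzantine agents, and no signatures are used.
\item Each agent transmits a single bit per iteration.
\end{itemize}
The price is a more elaborate rule, which uses agent identifiers and the value of $n$. Some change of rule is unavoidable: the theorem of \cite{SV} becomes false once delays may depend on the signals (Proposition \ref{prop:fail}).

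Several of our tools are known. The growth argument in Lemma \ref{lem:chain} is standard for dynamic networks \cite{KLO}, and the code in Lemma \ref{lem:code} is a variant of intersecting codes \cite{CZ}. Running one flood per suspected fault set appears in \cite{STV}. A tournament among pairs of a hypothesis and a fault set is used in \cite{MC}, and our lower bound is a two-world simulation in the manner of \cite{FLM,MC}. The main new ingredient is a way to track log-likelihood ratios with short messages while the adversary keeps changing who is heard.

Section \ref{sec:model} gives the model. Section \ref{sec:prop} shows what can be propagated with one-bit messages, and Section \ref{sec:rule} builds the learning rule on it. The main theorem and its converse are proved in Section \ref{sec:conv}. Section \ref{sec:geo} returns to geometric averaging.

\section{Problem Formulation}
\label{sec:model}

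\paragraph{Network Model:}
The agents $\calV=\{1,\ldots,n\}$ communicate over a directed graph $G(\calV,\calE)$, and $\calI_i$ is the set of incoming neighbors of $i$. In iteration $t\ge1$, each operating agent $i$ performs three steps.
\begin{enumerate}
\item {\em Transmit Step:} Send a message on each outgoing link.
\item {\em Receive Step:} Observe a signal $s_t^i$, and receive the iteration-$t$ messages of a set $\calR_i[t]\subseteq\calI_i$ with $|\calR_i[t]|\ge|\calI_i|-f$. The sender of each message is known. The other messages of iteration $t$ are discarded.
\item {\em Update Step:} Update the local state and output a belief $\mu_t^i$.
\end{enumerate}
An agent may crash at any point, after which it sends nothing. In addition, a set $F^*$ of at most $b$ agents is Byzantine and sends arbitrary messages, possibly different ones on different links. An agent is {\em correct at $t$} if it is outside $F^*$ and completes iteration $t$. Let $\calN$ be the set of agents that are correct at every $t$.

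The case $b=0$ is the model of \cite{SV}, a round structure of heard-of type \cite{CS}. An asynchronous system can implement the receive step when at most $f$ agents are faulty in total. Our proofs use only the bound on $|\calR_i[t]|$. They therefore also cover synchronous Byzantine networks, with $f=0$ and a missing message read as $0$.

An {\em adversary} chooses the sets $\calR_i[t]$, the crashes, $F^*$ and the Byzantine messages. Its choices may depend on the true state and on all signals, including future ones.

\paragraph{Observation Model:}
The true state $\theta^*$ lies in $\Theta=\{\theta_1,\ldots,\theta_m\}$, where $m\ge2$. The signals $s_t^j$, for $j\in\calV$ and $t\ge1$, are independent, and $s_t^j$ has distribution $\ell_j(\cdot|\theta^*)$ on a finite set. All likelihoods $\ell_j(\omega|\theta)$ are positive. We regard $s_t^j$ as defined even when $j$ is faulty. For $A\subseteq\calV$, put
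\[
Z_t^j(\theta,\theta')=\sum_{r=1}^t\log\frac{\ell_j(s_r^j|\theta)}{\ell_j(s_r^j|\theta')},\qquad Z_t^A=\sum_{j\in A}Z_t^j .
\]
The total Kullback--Leibler divergence and the Chernoff information of $A$ are
\[
D_A(\theta,\theta')=\sum_{j\in A}D\big(\ell_j(\cdot|\theta)\,\|\,\ell_j(\cdot|\theta')\big),\qquad
C_A(\theta,\theta')=-\min_{0\le s\le1}\sum_{j\in A}\log M_j(s),
\]
where $M_j(s)=\sum_\omega\ell_j(\omega|\theta)^s\ell_j(\omega|\theta')^{1-s}$. Note that $C_A$ is symmetric in $\theta$ and $\theta'$.

Let $K=K(\theta,\theta')$ be the set of agents with $\ell_j(\cdot|\theta)\ne\ell_j(\cdot|\theta')$. We say that they {\em distinguish} the pair. For $j\notin K$ we have $M_j\equiv1$. For $j\in K$ we have $M_j(0)=M_j(1)=1$, and $M_j<1$ on $(0,1)$ by H\"older's inequality. Hence $C_A$ depends only on $A\cap K$, and
\begin{equation}
\label{eq:strict}
A\cap K\subsetneq A'\cap K\quad\Longrightarrow\quad C_A<C_{A'}.
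\end{equation}

\paragraph{Learning Rules:}
A {\em rule} is any algorithm of the above form in which $\mu_t^i$ is a distribution on $\Theta$. In our lower bounds a rule may be randomized, use unbounded messages, and depend on $G$ and on all likelihoods.

Agent $i$ {\em errs at $t$} if it is correct at $t$ and $\mu_t^i(\theta)\ge\mu_t^i(\theta^*)$ for some $\theta\ne\theta^*$. Let $P_i(t)$ be the supremum of the probability of this event over $\theta^*$ and all adversaries. Agent $i$ {\em learns} if, for every $\theta^*$ and every adversary, almost surely $i\in\calN$ implies $\mu_t^i(\theta^*)\to1$.

Raising beliefs to a power changes their decay rate, so that rate is meaningful only under a restriction. We call a rule {\em calibrated at $i$} if, for every $\theta^*$, every adversary and every $x>0$,
\[
\PP\big(i\text{ is correct at }t\text{ and }\mu_t^i(\theta^*)\le e^{-tx}\big)\le e^{-tx+o(t)}.
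\]
Bayesian posteriors satisfy this inequality.

Below, $B$, $B'$ and $t_0$ denote positive constants that may change from one statement to the next. They, and the constants in $O(\cdot)$, depend only on $G$, $f$, $b$ and the likelihoods.

\section{Information Propagation}
\label{sec:prop}

We first identify the groups to which an agent can be confined.

\begin{definition}
For $U\subseteq\calV$, a nonempty set $L\subseteq\calV\setminus U$ is {\em $U$-closed} if $|\calI_k\setminus(L\cup U)|\le f$ for every $k\in L$. Let $\calL_i$ be the family of sets that contain $i$ and are $U$-closed for some $U$ with $|U|\le2b$.
\end{definition}
The family $\calL_i$ contains $\calV$. Define
\begin{equation}
\label{eq:E}
E_i=\min_{L\in\calL_i}\ \min_{\theta\ne\theta'}C_L(\theta,\theta'),\qquad
\rho_i(\theta^*,\theta)=\min_{L\in\calL_i}D_L(\theta^*,\theta).
\end{equation}

\begin{lemma}
\label{lem:chain}
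Let $i\notin U$ and $V_n=\{i\}$. For $r=n,\ldots,1$, let $V_{r-1}=V_r\cup\bigcup_{k\in V_r}\calQ_k[r]$, where $\calQ_k[r]$ consists of all but at most $f$ members of $\calI_k\setminus U$. Then $V_0$ contains a $U$-closed set that contains $i$.
\end{lemma}
\begin{proof}
The nonempty sets $V_n\subseteq\cdots\subseteq V_0$ cannot grow $n$ times, so $V_{r-1}=V_r$ for some $r$. Then $\calQ_k[r]\subseteq V_r$ for every $k\in V_r$, and $V_r$ is $U$-closed. \eproof
\end{proof}

Next we send long words using one-bit messages. The adversary can erase a fraction $f/(f+1)$ of the bits on each of $f+1$ links into an agent. So the codes of different senders are designed jointly. Let $\gamma=2^{f+1}(f+1)\lceil\log(4n)\rceil$.

\begin{lemma}
\label{lem:code}
For every $\kappa\ge1$ there are maps $\varphi_1,\ldots,\varphi_n:\{0,1\}^\kappa\to\{0,1\}^{\gamma\kappa}$ with the following property. Given $f+1$ distinct agents $j$, and words $x_j\ne x_j'$ for each of them, there is one position at which $\varphi_j(x_j)$ and $\varphi_j(x_j')$ differ for all these $j$.
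\end{lemma}
The proof is in Appendix \ref{app:code}. All agents use the lexicographically first such family.

A {\em block} consists of $\gamma\kappa$ prescribed iterations, not necessarily consecutive. Each agent $j$ starts the block with a word $x_j\in\{0,1\}^\kappa$ and transmits $\varphi_j(x_j)$ one bit at a time. A receiver {\em decodes} $j$ if exactly one word is consistent with the bits that it received from $j$.

\begin{lemma}
\label{lem:block}
Suppose that $k\notin F^*$ completes a block. If $k$ decodes $j\notin F^*$, then $j$ started the block and the decoded word is $x_j$. Moreover, $k$ decodes all but at most $f$ members of $\calI_k\setminus F^*$.
\end{lemma}
\begin{proof}
Let $j\in\calI_k\setminus F^*$. If no bit from $j$ is received, all words are consistent and $j$ is not decoded. Otherwise $j$ started the block and $x_j$ is consistent. This proves the first claim, and shows that an undecoded $j$ has two distinct consistent words.

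Suppose that $f+1$ such agents are undecoded. By Lemma \ref{lem:code}, there is a position at which the two codewords differ for each of them. None of these agents was heard in the corresponding iteration $t$. This contradicts $|\calR_k[t]|\ge|\calI_k|-f$. \eproof
\end{proof}

We now define a {\em gather} with $h$-bit tokens. Let $u$ be the number of sets $U\subseteq\calV$ with $|U|\le2b$. Each agent starts with a token. For each such $U$ it keeps a table with one cell per agent. Initially its own cell holds its token and the other cells are empty.

The gather consists of $n$ blocks. In each block an agent sends all its tables, as a word of $2hnu$ bits. It then fills each empty cell of table $U$, if possible, by copying that cell from table $U$ of a decoded neighbor outside $U$. Ties are broken by identifier, and malformed data are replaced by a fixed default. The gather takes $gh$ iterations, where $g=2\gamma n^2u$.

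\begin{proposition}
\label{prop:gather}
Let $F^*\subseteq U$ and $|U|\le2b$, and suppose that $i\notin U$ completes a gather. Then each nonempty cell $j$ of its table $U$ holds the true token of $j$. The set of nonempty cells contains a member of $\calL_i$.
\end{proposition}
\begin{proof}
Agents outside $U$ are not Byzantine, and they copy into table $U$ only from agents outside $U$. The first claim follows from Lemma \ref{lem:block} by induction on the blocks.

For the second, let $\calQ_k[r]$ be the set of agents outside $U$ that $k$ decodes in block $r$, and define $V_n,\ldots,V_0$ as in Lemma \ref{lem:chain}. By Lemma \ref{lem:block} and downward induction on $r$, each $k\in V_r$ has completed $r$ blocks, and each cell of its table $U$ that is nonempty at that point is nonempty at $i$ at the end. Lemma \ref{lem:block} also gives the required size of $\calQ_k[r]$. Thus the cells in $V_0$ are nonempty at $i$, and Lemma \ref{lem:chain} applies. \eproof
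\end{proof}

\section{Belief Update Rule}
\label{sec:rule}

Gathering the values $Z_t^j$ to bounded precision takes $O(\log t)$ iterations. A delay of that order could multiply the error probability by a power of $t$. We therefore also gather the increments of $Z_t^j$, with constant delay. Increments help only for agents that are heard every time, and the adversary may keep changing the set that is heard. In doing so, however, it reveals more informative agents than it had to. One sign from each of these agents will more than compensate for the delay.

The rule uses $n$, $m$, $f$, $b$, the identifiers and the agent's own likelihoods. It does not use the graph.

\paragraph{Tokens:}
Let $h=2m(m-1)$ and $T=2gh$. Phase $q$ consists of the iterations $(q-1)T+1,\ldots,qT$. Let $c_j$ be the least positive integer that bounds all of $|\log(\ell_j(\omega|\theta)/\ell_j(\omega|\theta'))|$. For each pair $(\theta,\theta')$, listed in increasing order of index, agent $j$ computes
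\[
y^j(q)=\Big\lfloor\frac{Z_{qT}^j(\theta,\theta')}{c_jT}\Big\rfloor\quad(q\ge0),\qquad y^j(-1)=0 .
\]
Then $|y^j(q)-y^j(q-1)|\le1$ and $|y^j(q)|\le q$. Two sequences of gathers share the links.

{\em Fast gather $q$} occupies the first half of phase $q+1$. For each pair, the token contains $y^j(q)-y^j(q-1)$ and $\sgn Z_{qT}^j$, with $\sgn0=0$. Four bits per pair suffice, which is $h$ bits in all.

Let $w(a)=\lceil\log_2(2a+3)\rceil$, $a_0=0$ and $a_{e+1}=a_e+w(a_e)$. For each $a$ in this sequence, {\em slow gather $a$} occupies the second halves of phases $a+1,\ldots,a+w(a)$. This allows tokens of $hw(a)$ bits. The token contains $\min\{c_j,a\}$ and, for each pair, $y^j(a)$.

\paragraph{Estimates:}
At the end of iteration $t$, let $p=\lfloor t/T\rfloor$. If no slow gather has been completed, the belief is uniform. Otherwise let $a$ be the index of the last completed one, and put $W=\{a+1,\ldots,p-1\}$. Since the next slow gather is unfinished,
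\begin{equation}
\label{eq:window}
p-a<2w(p)=O(\log t).
\end{equation}
Fix $U\subseteq\calV\setminus\{i\}$ with $|U|\le2b$. Let $A$ be the set of nonempty cells in agent $i$'s table $U$ of slow gather $a$. For $q\in W$, let $H_q$ be the corresponding set for fast gather $q$.

Call $j$ {\em tracked} if it lies in $A$ and in every $H_q$, $q\in W$. For a tracked $j$, agent $i$ obtains $y^j(p-1)$ by adding the increments to $y^j(a)$. Reading all values from its tables, with the reported $\min\{c_j,a\}$ in place of $c_j$, it sets
\[
X_j=\begin{cases}
c_jT\,y^j(p-1), & j\text{ is tracked},\\
c_jT\,y^j(a), & j\in A\text{ is not tracked},\\
\sqrt t\,\sgn Z_{qT}^j, & j\notin A\text{ and }q\text{ is the last index in }W\text{ with }j\in H_q,\\
0, & \text{otherwise}.
\end{cases}
\]
Put $\Lambda^U(\theta,\theta')=\sum_jX_j$. Extend this to all ordered pairs by $\Lambda^U(\theta',\theta)=-\Lambda^U(\theta,\theta')$ and $\Lambda^U(\theta,\theta)=0$.

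\paragraph{Beliefs:}
With $F$ and $F'$ ranging over the subsets of $\calV\setminus\{i\}$ of size at most $b$, agent $i$ outputs
\begin{equation}
\label{eq:belief}
\mu_t^i(\theta)=\frac{e^{-J(\theta)}}{\sum_{\theta'}e^{-J(\theta')}},\qquad
J(\theta)=\min_F\ \max_{F',\,\theta'}\ \Lambda^{F\cup F'}(\theta',\theta).
\end{equation}
For $b=0$ this is just $J(\theta)=\max_{\theta'}\Lambda^\emptyset(\theta',\theta)$.

\medskip
We now bound the estimates by quantities that depend on the signals alone. Call $U$ {\em clean} if $F^*\subseteq U\subseteq\calV\setminus\{i\}$ and $|U|\le2b$. Fix $\theta\ne\theta^*$, and take $Z_t^j$, $C_A$ and $K$ for the pair $(\theta,\theta^*)$. Define
\[
Y_t^j=\begin{cases}\sqrt t, & j\in K\text{ and }Z_r^j\ge0\text{ for some }r\in[t/2,t],\\ 0,&\text{otherwise},\end{cases}
\qquad \bar Y_t^A=2\sum_{j\notin A}Y_t^j .
\]

\begin{proposition}
\label{prop:path}
There are $B$ and $t_0$ such that the following holds in every execution. Suppose that $t\ge t_0$, that $i$ is correct at $t$, and that $U$ is clean. Then $A$ contains a member of $\calL_i$, so $C_A\ge E_i$, and
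\begin{align}
|\Lambda^U(\theta,\theta^*)-Z_t^A|&\le B\sqrt t,\label{eq:coarse}\\
\Lambda^U(\theta,\theta^*)&\le Z_t^A+\bar Y_t^A+\begin{cases}B,& C_A=E_i,\\ B\log t,& C_A>E_i.\end{cases}\label{eq:fine}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{eq:window}, we can choose $t_0$ so that $a\ge\max_jc_j$ and $aT\ge t/2$. By Proposition \ref{prop:gather}, all values read from the tables are true, and each of the sets $A$ and $H_q$ contains a member of $\calL_i$. If $\theta^*$ precedes $\theta$ in the order of indices, negate every $X_j$. In either case $\Lambda^U(\theta,\theta^*)=\sum_jX_j$, and we have the following bounds.
\begin{enumerate}
\item If $j\notin K$, then $X_j=Z_t^j=0$.
\item If $j$ is tracked, then $|X_j-Z_t^j|\le3c_jT$. Rounding costs at most $c_jT$, and $t-(p-1)T<2T$.
\item If $j\in A$, then $|X_j-Z_t^j|=O(\log t)$, by \eqref{eq:window}.
\item If $j\in K\setminus A$ lies in some $H_q$, then $|X_j|\le\sqrt t$ and $X_j\le2Y_t^j-\sqrt t$. Indeed, $qT\in[t/2,t]$ for all $q\in W$, so $Y_t^j=0$ forces $X_j=-\sqrt t$.
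\item For every other $j\notin A$, we have $X_j=0\le2Y_t^j$.
\end{enumerate}
These give \eqref{eq:coarse} and the second case of \eqref{eq:fine}.

Now let $C_A=E_i$. If item 4 applies to some $j$, its term $-\sqrt t$ absorbs the $O(\log t)$ errors of item 3 up to a constant, and \eqref{eq:fine} follows. Otherwise $H_q\cap K\subseteq A\cap K$ for every $q\in W$. Since $C_{H_q}\ge E_i=C_A$, \eqref{eq:strict} forces $H_q\cap K=A\cap K$. Hence every member of $A\cap K$ is tracked, and \eqref{eq:fine} follows from items 1, 2 and 5. \eproof
\end{proof}

\section{Convergence of Non-Bayesian Learning}
\label{sec:conv}

By \eqref{eq:strict} and \eqref{eq:E}, the following condition says exactly that $E_i>0$ for all $i$.

\begin{assumption}
\label{ass}
For every $U$ with $|U|\le2b$ and every $\theta\ne\theta'$, each $U$-closed set contains an agent that distinguishes $\theta$ from $\theta'$.
\end{assumption}

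For comparison, let $b=0$. A reduced graph in \cite{SV} is obtained by deleting at most $f$ incoming links at each agent, and then at most $f$ agents that have no outgoing link. Each of its source components is $\emptyset$-closed. Conversely, deleting the links that enter an $\emptyset$-closed set gives a reduced graph with a source component inside that set. So Assumption \ref{ass} asks that every source component of every reduced graph distinguish every pair, with no requirement of uniqueness. For the same reason, the constant $C_1$ of \cite{SV} is
\[
C_1=\min_i\ \min_{\theta\ne\theta'}\rho_i(\theta,\theta').
\]

We need the following form of the Bahadur--Rao estimate \cite{BR}, proved in Appendix \ref{app:tail}.

\begin{lemma}
\label{lem:tail}
Let $\theta\ne\theta^*$, $Z_t^A=Z_t^A(\theta,\theta^*)$ and $C_A=C_A(\theta,\theta^*)>0$. There is $B$ such that, for all $t\ge1$ and $y\ge0$,
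\[
\PP(Z_t^A\ge-y)\le Be^y\,t^{-1/2}e^{-tC_A},\qquad
\EE\min\{1,e^{Z_t^A}\}\ge B^{-1}t^{-1/2}e^{-tC_A}.
\]
\end{lemma}

\begin{theorem}
\label{thm:main}
Suppose that the agents follow the one-bit rule of Section \ref{sec:rule}. For every agent $i$ with $E_i>0$, the following hold.
\begin{enumerate}
\item[(a)] $P_i(t)\le Bt^{-1/2}e^{-tE_i}$ for all $t\ge1$.
\item[(b)] Agent $i$ learns. More precisely, for every $\theta^*$ and every adversary, almost surely on $\{i\in\calN\}$,
\[
\liminf_{t\to\infty}-\frac1t\log\mu_t^i(\theta)\ge\rho_i(\theta^*,\theta)>0\qquad\text{for all }\theta\ne\theta^*.
\]
\item[(c)] The rule is calibrated at $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to consider $t\ge t_0$ and executions in which $i$ is correct at $t$. For $\theta\ne\theta^*$, let $\Gamma_t(\theta)$ be the maximum of $\Lambda^U(\theta,\theta^*)$ over clean $U$. In \eqref{eq:belief}, the set $F\cup F'$ is clean whenever $F=F^*$ or $F'=F^*$. The choice $\theta'=\theta$ shows that $J\ge0$. Taking $F=F^*$ for $J(\theta^*)$, and $(F',\theta')=(F^*,\theta^*)$ for $J(\theta)$, gives
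\begin{equation}
\label{eq:J}
0\le J(\theta^*)\le\max\Big\{0,\max_{\theta\ne\theta^*}\Gamma_t(\theta)\Big\},\qquad J(\theta)\ge-\Gamma_t(\theta).
\end{equation}

(a) If $\Gamma_t(\theta)<0$ for all $\theta\ne\theta^*$, then \eqref{eq:J} shows that $i$ does not err. By Proposition \ref{prop:path}, an error therefore implies that, for some $\theta\ne\theta^*$ and some $A$ with $C_A\ge E_i$,
\begin{equation}
\label{eq:bad}
Z_t^A+\bar Y_t^A+y_A\ge0 .
\end{equation}
Here $y_A=B$ if $C_A=E_i$, and $y_A=B\log t$ otherwise. For fixed $\theta$ and $A$, the event \eqref{eq:bad} does not involve the adversary.

For $j\in K$, the Chernoff bound gives $\PP(Z_r^j\ge0)\le e^{-rC_{\{j\}}}$, with $C_{\{j\}}>0$. Hence
\[
\EE\,e^{2Y_t^j}\le1+e^{2\sqrt t}\sum_{r\ge t/2}e^{-rC_{\{j\}}}=O(1).
\]
By independence across agents, $\EE\,e^{\bar Y_t^A}=O(1)$, and $\bar Y_t^A$ is independent of $Z_t^A$. Condition on $\bar Y_t^A$ and apply Lemma \ref{lem:tail}. The probability of \eqref{eq:bad} is at most
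\[
B'e^{y_A}\,t^{-1/2}e^{-tC_A}.
\]
If $C_A=E_i$, the factor $e^{y_A}$ is constant. If $C_A>E_i$, it equals $t^B$ and is absorbed by $e^{-t(C_A-E_i)}$. Summing over the at most $m2^n$ choices of $(\theta,A)$ proves (a).

(b) Since $E_i>0$, every member of $\calL_i$ distinguishes every pair, so $\rho_i(\theta^*,\theta)>0$. By the strong law, almost surely $Z_t^A(\theta,\theta^*)/t\to-D_A(\theta^*,\theta)$ for all $A$ and $\theta$. If $A$ contains a member of $\calL_i$, this limit is at most $-\rho_i(\theta^*,\theta)$. Thus \eqref{eq:coarse} yields
\[
\limsup_{t\to\infty}\Gamma_t(\theta)/t\le-\rho_i(\theta^*,\theta).
\]
By \eqref{eq:J}, eventually $J(\theta^*)=0$, and then $\mu_t^i(\theta)\le e^{-J(\theta)}\le e^{\Gamma_t(\theta)}$.

(c) Since $J\ge0$, we have $\mu_t^i(\theta^*)\ge e^{-J(\theta^*)}/m$. By \eqref{eq:J} and \eqref{eq:coarse},
\[
J(\theta^*)\le\max_{\theta,A}Z_t^A(\theta,\theta^*)+B\sqrt t,
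\]
where $A=\emptyset$ is allowed. Each $e^{Z_t^A(\theta,\theta^*)}$ has mean $1$. By Markov's inequality, the probability that $\mu_t^i(\theta^*)\le e^{-tx}$ is at most $m^22^ne^{-tx+B\sqrt t}$. \eproof
\end{proof}

The next theorem shows that these guarantees cannot be improved. Its adversaries cause no crashes, use constant sets $\calR_k[t]$, and do not look at future signals.

\begin{theorem}
\label{thm:converse}
For every rule and every agent $i$, the following hold.
\begin{enumerate}
\item[(a)] If $E_i>0$, then $P_i(t)\ge B^{-1}t^{-1/2}e^{-tE_i}$ for all $t\ge1$, with $B$ independent of the rule.
\item[(b)] If $E_i=0$, then $P_i(t)\ge1/2$ for all $t$, and agent $i$ does not learn.
\item[(c)] If the rule is calibrated at $i$, then for each $\theta^*\ne\theta$ there is an adversary under which $i\in\calN$ and, almost surely, $\liminf_{t}-\frac1t\log\mu_t^i(\theta)\le\rho_i(\theta^*,\theta)$.
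\end{enumerate}
\end{theorem}
\begin{proof}
Fix distinct states $\theta^0,\theta^1$ and a set $L\in\calL_i$. Say $L$ is $U$-closed, and partition $U$ into $F_0$ and $F_1$, each of size at most $b$. For each agent $k$, choose $R_k\subseteq\calI_k$ of size $\max\{|\calI_k|-f,0\}$, with $R_k\subseteq L\cup U$ when $k\in L$.

Consider an auxiliary system. It contains the agents of $L$ and, for each $v\in\{0,1\}$, a copy $k^v$ of each $k\notin L\cup F_v$. The copy $k^v$ draws its signals from $\ell_k(\cdot|\theta^v)$. Every process follows the rule and hears from $R_k$ in each iteration, with the following wiring.
\begin{itemize}
\item For $k\in L$, the message of $j\in R_k$ comes from $j$ if $j\in L$, and from $j^{1-v}$ if $j\in F_v$.
\item For a copy $k^v$, the message of $j\in R_k$ comes from $j$ if $j\in L$, is a fixed default if $j\in F_v$, and comes from $j^v$ otherwise.
\end{itemize}
Suppose that the signals of $L$ are drawn under $\theta^v$. Then $L$ and the copies $k^v$ behave as the correct agents of a real execution, called world $v$, with $\theta^*=\theta^v$ and $F^*=F_v$. The Byzantine agents produce their messages to $L$ by simulating the copies $k^{1-v}$, using the past signals and coins of $L$.

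In both worlds, $\mu_t^i$ is the same function of the first $t$ signals of $L$ and of further randomness, namely the signals of the copies and all coins. That randomness is independent of the signals of $L$ and has the same law in both worlds. Write $\PP_v$ for probability in world $v$.

(a), (b) Choose $L,\theta^0,\theta^1$ attaining $E_i$. Agent $i$ errs in world $0$ if $\mu_t^i(\theta^1)\ge\mu_t^i(\theta^0)$, and it errs in world $1$ otherwise. With $\sigma$ ranging over the possible values of the first $t$ signals of $L$,
\[
2P_i(t)\ge\sum_\sigma\min\{\PP_0(\sigma),\PP_1(\sigma)\}=\EE_0\min\{1,e^{Z_t^L(\theta^1,\theta^0)}\}.
\]
Lemma \ref{lem:tail} now gives (a). If $E_i=0$, the right side equals $1$. Moreover, the sequence $(\mu_t^i)_t$ then has the same law in both worlds, so it cannot converge almost surely to the true state in both.

(c) Take $\theta^0=\theta^*$ and $\theta^1=\theta$, and let $L$ attain $\rho=\rho_i(\theta^*,\theta)$. For $\epsilon>0$, let $\mathcal A_t$ be the event $\mu_t^i(\theta)\le e^{-t(\rho+2\epsilon)}$. A change of measure gives
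\[
\PP_0(\mathcal A_t)\le\PP_0\big(Z_t^L(\theta^0,\theta^1)>t(\rho+\epsilon)\big)+e^{t(\rho+\epsilon)}\PP_1(\mathcal A_t).
\]
The first term tends to $0$ by the law of large numbers, and the second by calibration. So in world $0$, almost surely $\mathcal A_t$ fails for infinitely many $t$. Letting $\epsilon\downarrow0$ along a sequence proves (c). \eproof
\end{proof}

\begin{corollary}
There is a rule under which all agents learn if and only if Assumption \ref{ass} holds. In that case, the rule of Section \ref{sec:rule} minimizes $P_i(t)$ up to a constant factor, simultaneously for all $i$ and $t$.
\end{corollary}

For example, let $G$ be complete. Then $\calL_i$ consists of the sets that contain $i$ and have at least $n-f-2b$ members. Assumption \ref{ass} holds exactly when each pair is distinguished by at least $\min\{n,f+2b+1\}$ agents. For identical agents, $E_i$ is $\max\{1,n-f-2b\}$ times the exponent of a single agent. In contrast, the uniqueness condition of \cite{SV} fails whenever $2\le n\le2f$.

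\begin{remark}
The network is fixed as $t$ grows. Our upper bound has a very large constant, exponential in the phase length $T$, and we make no claim of computational efficiency. The lower bounds concern the iteration structure of \cite{SV}. The bounds on $P_i(t)$ in Theorem \ref{thm:converse} remain valid if late messages may be used in later iterations, because the adversary can withhold them until iteration $t$ is over. Its statements about limits use the fact that late messages are discarded.
\end{remark}

\section{Convergence of Geometric Averaging}
\label{sec:geo}

Let $b=0$. The rule of \cite{SV} starts from uniform beliefs and sets
\begin{equation}
\label{eq:geo}
\mu_t^i(\theta)\ \propto\ \ell_i(s_t^i|\theta)\prod_{j\in\calR_i[t]\cup\{i\}}\mu_{t-1}^j(\theta)^{1/(|\calR_i[t]|+1)}.
\end{equation}
Let $\xi=1/(1+\max_i|\calI_i|)$. The analysis in \cite{SV} treats the averaging weights as independent of the signals. Under that restriction, this rule also needs no unique source component, as was found for synchronous Byzantine networks in \cite{VSV}. Its rate bound can also be freed of $\chi$.

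\begin{proposition}
\label{prop:obl}
Suppose that Assumption \ref{ass} holds, and that the sets $\calR_i[t]$ and the crashes are fixed in advance. Under \eqref{eq:geo}, for all $i\in\calN$ and $\theta\ne\theta^*$, almost surely $\liminf_t-\frac1t\log\mu_t^i(\theta)\ge\xi^nC_1$.
\end{proposition}

The restriction on the adversary cannot be removed.

\begin{proposition}
\label{prop:fail}
Let $G$ be complete, with $n=3$, $f=1$ and $m=2$. Let the signals take values $\pm1$, with $\ell_j(1|\theta_1)=\ell_j(-1|\theta_2)=0.55$ for all $j$, and let $\theta^*=\theta_1$. Suppose that no agent crashes, and that each agent always hears the neighbor with the larger belief in $\theta_2$. Under \eqref{eq:geo}, $\mu_t^i(\theta^*)\to0$ almost surely for every $i$.
\end{proposition}

This instance satisfies both hypotheses of \cite{SV}, and each agent would learn on its own. The scheduler only reads the messages in transit. Both propositions are proved in Appendix \ref{app:geo}.

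\newpage
\appendix
\centerline{\Large\bf Appendices}

\section{Proof of Lemma \ref{lem:code}}
\label{app:code}

Choose all bits of all codewords independently and uniformly. Fix $f+1$ agents and a pair of distinct words for each. Each position has the required property with probability $2^{-(f+1)}$, independently of the other positions. The probability that no position has it is
\[
\big(1-2^{-(f+1)}\big)^{\gamma\kappa}<\exp\big(-\gamma\kappa2^{-(f+1)}\big)\le(4n)^{-\kappa(f+1)}.
\]
There are at most $(n4^\kappa)^{f+1}\le(4n)^{\kappa(f+1)}$ choices of agents and words. By the union bound, some family works for all of them. \eproof

\section{Proof of Lemma \ref{lem:tail}}
\label{app:tail}

Write $Z=Z_t^A$ and $C=C_A$. Let $s\in(0,1)$ minimize $\prod_{j\in A}M_j(s)=\EE\,e^{sZ_1^A}$, and define $d\QQ=e^{sZ+tC}d\PP$. Under $\QQ$, the variable $Z$ is a sum of $t$ bounded i.i.d.\ terms. Their mean is zero because $s$ is an interior minimizer. Their variance $\tau^2$ is positive because some agent in $A$ has a nonconstant likelihood ratio.

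By the Berry--Esseen theorem there is $\beta$ such that, for every interval $I$, the probability $\QQ(Z\in I)$ differs by at most $\beta/\sqrt t$ from the measure of $I$ under the normal law with mean $0$ and variance $t\tau^2$. In particular, each unit interval has $\QQ$-probability at most $(\beta+1/\tau)/\sqrt t$. Splitting $[-y,\infty)$ into unit intervals gives
\[
\PP(Z\ge-y)=e^{-tC}\,\EE_\QQ\big[e^{-sZ};\,Z\ge-y\big]\le e^{-tC}\,\frac{\beta+1/\tau}{\sqrt t}\sum_{k\ge0}e^{s(y-k)}.
\]
Since $0<s<1$, this proves the first bound.

Let $z=3\tau(\beta+1)$. For large $t$, the normal measure of $[0,z]$ is at least $z/(3\tau\sqrt t)$, so $\QQ(0\le Z\le z)\ge1/\sqrt t$. Hence
\[
\EE\min\{1,e^Z\}\ge\PP(0\le Z\le z)\ge e^{-z}\,t^{-1/2}e^{-tC}.
\]
The left side is positive for every $t$, so enlarging $B$ covers the remaining values of $t$. \eproof

\section{Proofs of Propositions \ref{prop:obl} and \ref{prop:fail}}
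\label{app:geo}

Fix $\theta\ne\theta^*$. Let $\psi_t^i=\log(\mu_t^i(\theta)/\mu_t^i(\theta^*))$ and $\lambda_t^i=\log(\ell_i(s_t^i|\theta)/\ell_i(s_t^i|\theta^*))$. If $i$ does not complete iteration $t$, put $\psi_t^i=\psi_{t-1}^i$ and $\lambda_t^i=0$ instead. As in \cite{SV}, rule \eqref{eq:geo} becomes
\[
\psi_t={\bf A}[t]\psi_{t-1}+\lambda_t,\qquad\psi_0=0 .
\]
Row $i$ of ${\bf A}[t]$ is uniform on $\calR_i[t]\cup\{i\}$ if $i$ completes iteration $t$, and is the $i$-th unit vector otherwise.

\begin{proof}[of Proposition \ref{prop:obl}]
Let ${\bf\Phi}(t,r)={\bf A}[t]\cdots{\bf A}[r]$, with ${\bf\Phi}(t,t+1)={\bf I}$. Then
\[
\psi_t^i=\sum_{r=1}^t\Big(\sum_j{\bf\Phi}_{ij}(t,r+1)\lambda_r^j\Big).
\]
The matrices are deterministic and row stochastic. So the $t$ summands are independent, are bounded by $\max_jc_j$ in absolute value, and have nonpositive means.

Let $r\le t-n$. Row $i$ of ${\bf\Phi}(t,r+n+1)$ is supported on agents that complete iteration $r+n$. For such an agent $k$, apply Lemma \ref{lem:chain} with $V_n=\{k\}$, $U=\emptyset$ and $\calQ_j[v]=\calR_j[r+v]$. Every $j\in V_0$ completes iteration $r$ and satisfies ${\bf\Phi}_{kj}(r+n,r+1)\ge\xi^n$. Since $V_0$ contains an $\emptyset$-closed set, we have $D_{V_0}(\theta^*,\theta)\ge C_1$. Averaging over $k$ shows that the $r$-th summand has mean at most $-\xi^nC_1$.

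Thus $\EE\psi_t^i\le-(t-n)\xi^nC_1$. Hoeffding's inequality for each $t$, with the Borel--Cantelli lemma, gives $(\psi_t^i-\EE\psi_t^i)/t\to0$ almost surely. Finally, $\mu_t^i(\theta)\le e^{\psi_t^i}$. \eproof
\end{proof}

\begin{proof}[of Proposition \ref{prop:fail}]
Take $\theta=\theta_2$ and $\alpha=\log(11/9)$. Each $\lambda_t^i$ equals $\alpha$ with probability $0.45$ and $-\alpha$ otherwise, so its mean is $-0.1\alpha$. Let $\Delta_t=\max_i\psi_t^i-\min_i\psi_t^i$.

If the entries of $\psi_{t-1}$ are $x_1\ge x_2\ge x_3$, then the entries of ${\bf A}[t]\psi_{t-1}$ are
\[
\frac{x_1+x_2}2,\qquad\frac{x_1+x_2}2,\qquad\frac{x_1+x_3}2 .
\]
Their range is at most $\Delta_{t-1}/2$. Hence $\Delta_t\le\Delta_{t-1}/2+2\alpha$, and $\Delta_t\le4\alpha$ for all $t$. Their sum exceeds $x_1+x_2+x_3$ by $\Delta_{t-1}/2$, so
\[
\sum_i\psi_t^i=\frac12\sum_{r<t}\Delta_r+\sum_{r\le t}\sum_i\lambda_r^i .
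\]
Two agents $j,k$, determined by the past, have equal averages. Therefore $\Delta_t\ge|\lambda_t^j-\lambda_t^k|$, and the conditional mean of $\Delta_t$ given the past is at least $2\alpha\cdot2\cdot0.55\cdot0.45=0.99\alpha$. The strong law for bounded martingale differences gives, almost surely,
\[
\liminf_{t\to\infty}\frac1t\sum_i\psi_t^i\ge0.495\alpha-0.3\alpha>0 .
\]
Since $\Delta_t$ is bounded, every $\psi_t^i$ tends to $+\infty$. \eproof
\end{proof}

\end{document}
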